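# On learnability and universal theories

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A learner working in predicate logic usually has *background knowledge* about the structure in which its concepts are defined, such as a set of equations or the clauses of a logic program. Knowledge of this kind is a *universal theory*, and its language typically contains *function symbols*.

Maass and Turán [13] called a class of formulas *easy* if the number of examples or queries needed to learn the concepts it defines is bounded independently of the structure. Assuming no background knowledge, they classified languages by the formulas that are easy over them. Quantifier free formulas over unary symbols are easy for *equivalence queries*. Arbitrary formulas over unary predicates and one unary function are easy for *PAC learning*. Two unary functions and one quantifier already give unbounded VC-dimension.

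The two learning models correspond to the model theoretic notions of *NIP* (Laskowski [12]) and *stability* (Chase and Freitag [7], [8]). Positive results were obtained for tree-like structures by Grohe and Turán [9] and for nowhere dense graphs by Adler and Adler [1].

The work closest to ours is that of Braunfeld and Laskowski [6]. They proved that a universal theory in a *relational* language is NIP if and only if it is *monadically* NIP, that is, it remains NIP when arbitrary unary predicates are added. The obstruction is always defined by an existential formula. They also showed that a monadically NIP universal theory with stable atomic formulas is stable. For graphs this is due to Nešetřil, Ossona de Mendez, Pilipczuk, Rabinovich and Siebertz [14]. With function symbols the reduction to monadic NIP fails: every abelian group is stable, but no infinite group is monadically NIP (see Baldwin and Shelah [4]).

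This paper characterizes the easy universal theories in an *arbitrary language*, for both learning models.

In Section 3 we prove that a universal theory is easy for PAC learning if and only if its atomic formulas have bounded VC-dimension and its *witnesses split*. Roughly, a witness for a statement about two members of a long sequence must be computable by a *term* from data about each member separately.

In Section 4 we prove that the *same* condition governs equivalence queries. If the atomic formulas are stable, then easiness for PAC learning implies easiness for equivalence queries. In model theoretic terms, *an NIP universal theory with stable atomic formulas is stable*. This holds at each level of quantifier alternation separately.

In Section 5 we deduce that for *universal Horn theories* the two notions of easiness coincide outright. In particular, *every NIP variety or quasivariety is stable*. Stability in such classes was studied by Baldwin and McKenzie [3], Hart, Pillay and Starchenko [10], and Hart, Starchenko and Valeriote [11].

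In Section 6 we show that no fixed number of quantifier alternations decides easiness. Thus there is no existential obstruction in general, and our proofs have to pass through all levels.

The idea of coding a graph by deleting witnesses appears in [13] and [6]. The difficulty here is to delete witnesses without changing the truth of formulas of lower complexity. Amalgams generated by independent substructures were used by Shelah [16] in his study of universal classes. Our bounds come from compactness and are not explicit. As in [13], models may be infinite, and an example in Section 4 shows that this matters.

## 2 Preliminaries

Throughout, $T$ is a *universal* theory in a language $\mathcal L$, so substructures of models of $T$ are models of $T$. Letters $x,y,z,a,b,\dots$ denote finite tuples, and $t$ denotes a tuple of $\mathcal L$-terms. The substructure generated by $X$ is $\langle X\rangle$, and $[n]=\{1,\dots,n\}$. A *witness* for $\theta(a,z)$ is a tuple $z$ satisfying it.

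A formula $\varphi(x;y)$ and parameters $b\in M$ define the *concept* $\{a: M\models\varphi(a;b)\}$. For a finite class $\Phi$ of formulas with the same variables $x$, the class of all these concepts is $\mathcal C_\Phi(M)$.

- $\Phi$ is *easy for PAC learning over $T$* if $VC(\mathcal C_\Phi(M))$ is bounded for $M\models T$. By [5], under the usual measurability assumptions, this says that the sample complexity is bounded independently of $M$.
- $\Phi$ is *easy for equivalence queries over $T$* if $\mathcal C_\Phi(M)$ can be learned with a number of equivalence queries [2] bounded independently of $M\models T$. All hypotheses must belong to $\mathcal C_\Phi(M)$.

The *theory* $T$ is easy for a learning model if every formula belongs to a finite class that is easy over $T$. Some enlargement has to be allowed, since the singletons defined by $x=y$ cannot be learned with a bounded number of singleton hypotheses.

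A formula is *NIP* if its VC-dimension is bounded on the models of $T$. A *ladder* of length $n$ for $\varphi$ consists of $a_1,\dots,a_n,b_1,\dots,b_n$ such that $\varphi(a_i;b_j)$ holds iff $i\le j$. A formula is *stable* if its ladders in models of $T$ have bounded length. When a set of formulas is called NIP or stable, all partitions of their variables are meant. We use the following standard facts [17], [18].

**(F1)** Stable formulas are NIP. Both properties are preserved by Boolean combinations and by exchanging variables with parameters. Each holds over $T$ iff it holds over every completion of $T$.

**(F2)** An NIP formula $\psi$ changes its truth value a bounded number of times along any indiscernible sequence. Hence there is a number $m(\psi)$ with the following property. If $(w_i)$ is indiscernible and indexed by a real interval, and $\psi(w_i;c)$ holds for $m(\psi)$ rational indices $i$, then it holds for some irrational $i$.

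**(F3)** $\varphi$ is stable iff for all models $M\prec N$ of $T$ and all $b\in N$, the set $\{a\in M: N\models\varphi(a;b)\}$ is definable in $M$ with parameters.

Let $\Delta_0$ be the set of quantifier free formulas. Let $\Delta_{k+1}$ consist of the Boolean combinations of formulas $\exists z\,\theta$ with $\theta\in\Delta_k$. These sets are closed under substitution of terms. For a substructure $M$ of $N$ we write $M\prec_k N$ if $\Delta_k$-formulas with parameters in $M$ have the same truth value in both. If $M\prec_kN$, then $M\prec_{k+1}N$ iff every $\Delta_k$-formula with parameters in $M$ that has a witness in $N$ has one in $M$.

A set is *$m$-consistent* with a concept class $\mathcal C$ if on any $m$ points it agrees with some member of $\mathcal C$. The next lemma is the usual argument for the definability of types.

**Lemma 1** *Suppose there are no points $p_i,q_i$ and concepts $C_j\in\mathcal C$ $(i,j\le r)$ such that "$p_i\in C_j$ and $q_i\notin C_j$" holds iff $i\le j$. Then every set $Y$ that is $2r$-consistent with $\mathcal C$ is a Boolean combination of fewer than $r$ members of $\mathcal C$.*

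**Proof.** Suppose not. For $i=1,\dots,r$ choose $p_i\in Y$ and $q_i\notin Y$ that are not separated by $C_1,\dots,C_{i-1}$. Then choose $C_i$ agreeing with $Y$ on $p_1,q_1,\dots,p_i,q_i$. This is the excluded configuration. □

The next statement is essentially due to Chase and Freitag. We only add that their hypothesis class is definable.

**Proposition 2** *A formula $\varphi$ belongs to a finite class that is easy for equivalence queries over $T$ iff it is stable.*

**Proof.** Stability is equivalent to a bound $d$ on the Littlestone dimension of $\mathcal C=\mathcal C_\varphi(M)$ for $M\models T$ [7]. This dimension is a lower bound for the number of queries, which gives one direction.

For the other, let $\mathcal C^{(m)}$ be the class of sets that are $m$-consistent with $\mathcal C$, where $m>\max(d,1)$. By [8, Section 2], $\mathcal C^{(m)}$ has Littlestone dimension at most $d$. It is also shown there that a class $\mathcal H$ of dimension at most $d$ with $\mathcal H^{(m)}=\mathcal H$ is learnable with $m^d$ queries from $\mathcal H$. This applies to $\mathcal H=\mathcal C^{(m)}$.

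Choose $r$ so that $\varphi(x;y)\wedge\neg\varphi(x';y)$ has no ladder of length $r$, and take $m\ge 2r$. For each Boolean function $\beta$ consider the set defined by $\beta(\varphi(x;y_1),\dots,\varphi(x;y_r))$. Its $m$-consistency with $\mathcal C$ is a first-order property of $y_1,\dots,y_r$. Let $\varphi_\beta$ define this set when it is $m$-consistent, and agree with $\varphi(x;y_1)$ otherwise. By Lemma 1, the formulas $\varphi$ and $\varphi_\beta$ together define exactly $\mathcal C^{(m)}$. □

So $T$ is easy for PAC learning iff all formulas are NIP, and easy for equivalence queries iff all formulas are stable.

We now introduce the condition used in the characterization. A system of *Skolem functions* on $N$ selects a witness, whenever there is one, for each $\mathcal L$-formula and each choice of parameters. The *hull* of a set is its closure under these functions and those of $\mathcal L$. It is an elementary substructure of $N$. For a sequence $a_1,a_2,\dots$ let $H_i$ be the hull of $\{a_l: l\ne i\}$.

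**Definition.** $T$ has *split witnesses* if the following holds for every model $N$ of $T$, every system of Skolem functions on $N$, every $\mathcal L$-formula $\theta$ and every infinite sequence $a_1,a_2,\dots$ in $N$. If $\theta(a_i,a_j,z)$ has a witness for all $i<j$, then for some $i<j$ it has a witness in $\langle H_i\cup H_j\rangle$.

Note that $\langle H_i\cup H_j\rangle$ is generated by the functions of $\mathcal L$ only.

Two examples illustrate the definition. In an abelian group, a witness for $2z=a_1-a_3$ is the sum of a witness for $2z=a_1-a_2$, taken in $H_3$, and a witness for $2z=a_2-a_3$, taken in $H_1$. For two unconstrained unary functions, as in [13], witnesses for $f(z)=a_i\wedge g(z)=a_j$ can be added one pair at a time, and they do not split.

## 3 A universal theory is easy for PAC learning iff its atomic formulas are easy and its witnesses split

**Theorem 3** *A universal theory is easy for PAC learning if and only if its atomic formulas are NIP and it has split witnesses.*

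**Proof of sufficiency.** We show by induction that $\Delta_k$ is NIP. For $k=0$ this follows from (F1). Suppose that $\Delta_k$ is NIP, but $\varphi(x;y)=\exists z\,\theta(x,y,z)$ is not, where $\theta\in\Delta_k$.

Let $\Gamma$ be the ordered random graph. By compactness some model contains tuples $a_g=(x_g,y_g)$, $g\in\Gamma$, such that $\varphi(x_g;y_h)$ holds iff $g$ and $h$ are adjacent. Add Skolem functions. By the modeling property of ordered graphs (Scow [15, Corollary 3.12 and Theorem 4.31]), we may keep this pattern and assume that the type of $(a_{g_1},\dots,a_{g_n})$ in the expanded language depends only on the quantifier free type of $(g_1,\dots,g_n)$ in $\Gamma$.

Apply the splitting of witnesses to an infinite increasing clique. We get adjacent vertices $g<h$, a tuple $r$ of other vertices, and a witness $t(u_g,v_h)$ for $\theta(x_g,y_h,z)$. Here $u_g$ is a tuple of Skolem terms in $a_g,a_r$, and $v_h$ is one in $a_h,a_r$.

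Let $g'<h'$ have the same quantifier free types over $r$ as $g$ and $h$, respectively. Define $u_{g'},v_{h'}$ by the same terms. Then
$$\theta(x_{g'},y_{h'},t(u_{g'},v_{h'}))$$
holds when $g',h'$ are adjacent, by indiscernibility. It fails when they are not, since then there is no witness at all. Every finite bipartite graph occurs between vertices of these two kinds. Hence the $\Delta_k$-formula $\theta(x,y,t(u,v))$, partitioned as $(x,u;y,v)$, is not NIP. This is a contradiction.

**Proof of necessity.** Assume that all formulas are NIP. Let $(a_i)_{i\in\mathbb R}$ be indiscernible in a model of $T$ with Skolem functions, and let $N$ be its hull. Every order automorphism of $\mathbb R$ induces an automorphism of $N$.

For a finite set $s$ of irrationals let $N_s$ be the hull of $\{a_i:i\in\mathbb Q\cup s\}$. For a graph $G$ on a finite set of irrationals put
$$N_G=\Big\langle\,\bigcup\{N_s: s\text{ is a clique of }G\}\Big\rangle ,$$
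where the empty set counts as a clique. An element of $N_G$ is *represented* by an $\mathcal L$-term applied to Skolem terms, in each of which the irrational indices form a clique.

An order preserving change of the indices in finitely many representations preserves the truth of all formulas. If a vertex $p$ is changed to a rational, the result lies in $N_{G-p}$.

**Lemma 4** *$N_G\prec N$ for every $G$.*

**Proof of the lemma.** We prove $N_G\prec_kN$ for all $G$ by induction on $k$. The case $k=0$ is trivial. Assume the statement for $k$. We prove it for $k+1$ by induction on the number of vertices.

If $G$ is complete, then $N_G$ is a hull. Otherwise let $p,q$ be distinct nonadjacent vertices, so that $N_G=\langle N_{G-q}\cup N_{G-p}\rangle$. Let $\theta\in\Delta_k$, $x_p\in N_{G-q}$ and $y_q\in N_{G-p}$, and suppose that $\theta(x_p,y_q,z)$ has a witness in $N$. We must find one in $N_G$.

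Fix representations of $x_p$ and $y_q$. Choose disjoint open intervals $I\ni p$ and $J\ni q$ that contain no other vertex and no other index of these representations. Changing $p$ to $i\in I$ gives a tuple $x_i$, and changing $q$ to $j\in J$ gives $y_j$. Each of these two sequences is indiscernible over the other.

For irrational $i\in I$ and $j\in J$, let $G_{ij}$ be $G$ with $p,q$ renamed $i,j$. Put
$$A_i=N_{G_{ij}-j},\qquad B_j=N_{G_{ij}-i},\qquad R=N_{G-p-q}.$$
By the inner induction all three are $\prec_{k+1}N$. We have $x_i\in A_i$, $y_j\in B_j$ and $R\subseteq A_i\cap B_j$. For rational $i,j$ the tuples $x_i,y_j$ lie in $R$.

Some order automorphism of $\mathbb R$ preserves $\mathbb Q$, fixes everything outside $I\cup J$, and maps $(i,j)$ to $(p,q)$. So it suffices to find *some* irrational $i\in I$, $j\in J$ for which $\theta(x_i,y_j,z)$ has a witness in $\langle A_i\cup B_j\rangle=N_{G_{ij}}$.

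*Step 1: finding a term.* Let $s_0$ be the set of vertices of $G$ other than $p,q$. Let $n$ exceed the VC-dimension of $\exists z\,\theta$ in all models of $T$. Choose distinct irrationals $i_l\in I$ for $l\in[n]$ and $j_s\in J$ for $s\subseteq[n]$. Form a graph $G'$ on these and $s_0$, by joining each vertex of $s_0$ to all other vertices and joining $i_l$ to $j_s$ iff $l\in s$.

The structure $N_{G'}$ is a model of $T$, and $N_{G'}\prec_kN$ by the outer induction. It contains a witness for $\theta(x_{i_l},y_{j_s},z)$ whenever $l\in s$. By the choice of $n$, it also contains a witness for some nonadjacent pair $i=i_l$, $j=j_s$.

In a representation of this witness, change all the new vertices except $i,j$ to nearby rationals. We obtain a witness $t(u,v)$ with $u\in N_{s_0\cup\{i\}}$ and $v\in N_{s_0\cup\{j\}}$. Put
$$\chi(x,u;y,v)=\theta(x,y,t(u,v))\in\Delta_k .$$
The representation of $u$ does not involve $j$, and that of $v$ does not involve $i$. So $i$ and $j$ can be moved independently in small intervals, with $u$ depending only on the first and $v$ only on the second. By indiscernibility it follows that for *all* finite $I_0\subseteq I$ and $J_0\subseteq J$,
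$$N\models\exists (u_i)_{i\in I_0}\,\exists (v_j)_{j\in J_0}\bigwedge_{i\in I_0,\ j\in J_0}\chi(x_i,u_i;y_j,v_j).\tag{1}$$

*Step 2: moving the arguments of the term into $A_i$ and $B_j$.* We use (F2) three times. Let $m_1=m(\chi)$, with $(y,v)$ running along the sequence. Define successively
$$\rho(x;\dots)=\exists u\bigwedge_{l\le m_1}\chi(x,u;y^l,v^l),\qquad m_2=m(\rho),$$
$$\sigma(y;\dots)=\exists v\bigwedge_{l\le m_2}\chi(x^l,u^l;y,v),\qquad m_3=m(\sigma).$$

Take sets $I_0\subseteq I$ and $J_0\subseteq J$ of $m_2$ and $m_3$ rationals, respectively. Since $R\prec_{k+1}N$, the tuples $u_i$ in (1) can be chosen in $R$. Then $\sigma(y_j;(x_i,u_i)_{i\in I_0})$ holds for all $j\in J_0$, and hence for some irrational $j'\in J$. Since $B_{j'}\prec_{k+1}N$, its witness can be chosen as a tuple $w_{j'}\in B_{j'}$.

The index $j'$ does not occur in the representations of the $x_i,u_i$, $i\in I_0$. Moving $j'$ in a small open interval $J'\subseteq J$ therefore gives an indiscernible sequence $(y_j,w_j)_{j\in J'}$ such that
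$$\chi(x_i,u_i;y_j,w_j)\quad\text{for all } i\in I_0,\ j\in J'.$$
Here $w_j\in B_j$ for irrational $j$, and $w_j\in R$ for rational $j$.

Take a set $J_1\subseteq J'$ of $m_1$ rationals. Then $\rho(x_i;(y_j,w_j)_{j\in J_1})$ holds for all $i\in I_0$, and hence for some irrational $i\in I$. Since $A_i\prec_{k+1}N$, there is $u\in A_i$ with $\chi(x_i,u;y_j,w_j)$ for all $j\in J_1$. By the choice of $m_1$, this also holds for some irrational $j\in J'$.

Now $t(u,w_j)$ is a witness for $\theta(x_i,y_j,z)$ in $\langle A_i\cup B_j\rangle$. □

To finish the proof of the theorem, let a sequence and a formula $\theta$ be given as in the definition of split witnesses. By Ramsey's theorem and compactness there is an indiscernible sequence $(a_i)_{i\in\mathbb R}$ in the Skolem language, such that every formula true of its increasing tuples is true of some increasing tuple of the given sequence.

Apply Lemma 4 to two nonadjacent vertices $p<q$. Then $\theta(a_p,a_q,z)$ has a witness $t(u,v)$, where $u$ consists of Skolem terms not involving $a_q$, and $v$ of Skolem terms not involving $a_p$. This is a single formula about an increasing tuple. So it holds of an increasing tuple of the given sequence, and there it provides a witness in $\langle H_i\cup H_j\rangle$. □

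## 4 If the atomic formulas are stable, then easiness for PAC learning implies easiness for equivalence queries

The theory of linear orders is easy for PAC learning and not for equivalence queries. We show that a universal theory can separate the two models only in this way, through an unstable atomic formula. The proof also gives a sharper form of splitting.

Let $C\subseteq E$ be structures. Say that $\theta(x,y,z)$ has *finitely generated witnesses* in $(C,E)$ if for every $b\in E$ there are a tuple $e\in E$ and term tuples $t_1,\dots,t_r$ with the following property. Whenever $a\in C$ and $\theta(a,b,z)$ has a witness in $E$, it has one of the form $t_l(c,e)$ with $c\in C$.

**Theorem 5** *Let $T$ be a universal theory whose atomic formulas are stable. For every $k$, if $\Delta_k$ is NIP then $\Delta_k$ is stable. Moreover, the following are equivalent.*

1. *$T$ is easy for equivalence queries.*
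2. *$T$ is easy for PAC learning.*
3. *$T$ has split witnesses.*
4. *Every formula has finitely generated witnesses in every pair $C\prec E$ of models of $T$.*

By Proposition 2, an arbitrary universal theory is therefore easy for equivalence queries iff its atomic formulas are stable and it has split witnesses.

**Proof.** Fix $k$, a model $N$ and a substructure $C$. Write $A\lhd_C B$ if every $\Delta_k$-formula with parameters in $C\cup B$ that is satisfied in $N$ by a tuple from $A$ is also satisfied by a tuple from $C$. We write $\lhd^k_C$ when the level has to be shown. Substructures $D_1,\dots,D_n$ containing $C$ are *independent over $C$* if
$$D_j\lhd_C D_1\cup\dots\cup D_{j-1}\qquad(j=1,\dots,n).$$
We first record some standard local stability theory in the form needed here.

**Lemma 6** *Suppose that $\Delta_k$ is stable.*

*(a) If $B\lhd_C\emptyset$, $b\in B$ and $\chi\in\Delta_k$, then on tuples from $C$ the formula $\chi(x;b)$ is equivalent to a $\Delta_k$-formula with parameters in $C$.*

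*(b) Let $D_1,\dots,D_n$ be independent over $C$. A $\Delta_k$-formula with parameters in $D_j$ that has a witness in $\langle D_1\cup\dots\cup D_n\rangle$ has one in $D_j$.*

*(c) Let $D_1,\dots,D_n\supseteq C$ be substructures with $D_j\lhd_C\emptyset$. In some elementary extension $N'$ of $N$ they have copies that are independent over $C$. The copying maps fix $C$ and preserve $\Delta_k$-formulas evaluated in $N'$. In particular, if $D_j\prec_kN$, then its copy is $\prec_kN'$.*

**Proof of the lemma.** (a) For every $m$, the set defined on $C$ by $\chi(x;b)$ is $m$-consistent with the sets defined by $\chi(x;c)$, $c\in C$. Apply Lemma 1.

(b) First we show that $A\lhd_CB$ and $B\lhd_C\emptyset$ imply $B\lhd_CA$. Otherwise, for some $\Delta_k$-formula $\chi$ with parameters in $C$ and some $a\in A$, $b\in B$, we have $\chi(a,b)$ but $\neg\chi(a,c)$ for all $c\in C$. Choose alternately
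- $a_i\in C$ satisfying $\chi(a_i,b)\wedge\bigwedge_{j<i}\neg\chi(a_i,b_j)$,
- $b_i\in C$ satisfying $\bigwedge_{j\le i}\chi(a_j,b_i)$.

This gives an infinite ladder, a contradiction.

Now write the witness as $t(d_1,\dots,d_n)$ with $d_l\in D_l$. By independence, $d_n,\dots,d_{j+1}$ can be replaced in turn by tuples from $C$. The same replacement shows that $B=D_1\cup\dots\cup D_{j-1}$ satisfies $B\lhd_C\emptyset$. Hence $B\lhd_CD_j$, and $d_1,\dots,d_{j-1}$ can be replaced by tuples from $C$ as well.

(c) Enumerate $D_j$ by a possibly infinite tuple. The solution sets in $C$ of the $\Delta_k$-formulas over $C$ true of this tuple have the finite intersection property. Extend them to an ultrafilter, and realize its average type over $C$ and the earlier copies. □

The induction carries the following statement, which is trivial for $k=0$.

**$(I_k)$** *If $C,D,E\prec_kN\models T$, $C\subseteq D\cap E$ and $D\lhd^k_CE$, then $\langle D\cup E\rangle\prec_kN$.*

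By repeated application, $(I_k)$ gives $\langle D_1\cup\dots\cup D_n\rangle\prec_kN$ whenever the $D_j\prec_kN$ are independent over some $C\prec_kN$. The main step is the next lemma.

**Lemma 7** *Suppose that $\Delta_k$ is stable, $(I_k)$ holds and $\Delta_{k+1}$ is NIP. If $C\prec_{k+1}E\models T$, then every $\theta\in\Delta_k$ has finitely generated witnesses in $(C,E)$.*

**Proof of the lemma.** Suppose that this fails for $\theta$ and $b\in E$. For each $n$ we construct a model of $T$ in which $\exists z\,\theta$ shatters $n$ tuples.

*A witness that is not generated.* Let $F$ be a finite set of pairs $(t,e)$ with $e\in E$. Let $A_F$ be the set of $a\in C$ for which $\theta(a,b,z)$ has a witness in $E$, but none of the form $t(c,e)$ with $(t,e)\in F$ and $c\in C$. These sets are nonempty, and $A_{F\cup F'}=A_F\cap A_{F'}$. Let $U$ be an ultrafilter containing them.

From now on let $a$ be the tuple of the ultrapower $C^U$ represented by the identity map. By Łoś's theorem,
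$$\theta(a,b,z)\text{ has a witness in }E^U,\text{ and none of its witnesses lies in }\langle C^U\cup E\rangle.\tag{2}$$

*The tuples to be shattered.* As $C\prec_{k+1}E$, we have $E\lhd_C\emptyset$. By Lemma 6(c), some $N\succ E$ contains copies $E_1,\dots,E_n\prec_kN$ of $E$ that are independent over $C$. Let $b_j\in E_j$ be the copy of $b$. By $(I_k)$,
$$R=\langle E_1\cup\dots\cup E_n\rangle\prec_kN .$$

*One subset at a time.* Work in $N^U$. The relations $\prec_k$ and $\lhd$ are expressed by first-order sentences once the sets involved are named by predicates. Hence $C^U$ and the $E_j^U$ are $\prec_kN^U$, and $E_1^U,\dots,E_n^U$ are independent over $C^U$. Łoś's theorem also gives $C^U\lhd_CE_j$, so $\langle C^U\cup E_j\rangle\prec_kN^U$ by $(I_k)$.

For $s\subseteq[n]$ put
$$Y_j^s=\begin{cases}E_j^U&\text{if } j\in s,\\ \langle C^U\cup E_j\rangle&\text{if } j\notin s,\end{cases}\qquad S_s=\langle Y_1^s\cup\dots\cup Y_n^s\rangle .$$
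The $Y_j^s$ are independent over $C^U$, so $S_s\prec_kN^U$. The parameters $a,b_j$ lie in $Y_j^s$. By Lemma 6(b) and (2),
$$\theta(a,b_j,z)\text{ has a witness in }S_s\iff j\in s.\tag{3}$$

*All subsets in one model.* We have $R\subseteq S_s\subseteq R^U$, and therefore $S_s\lhd_R\emptyset$. By Lemma 6(c), the structures $S_s$ have copies $S'_s$ that are independent over $R$, in some $N'\succ N^U$. Let $a_s\in S'_s$ be the copy of $a$. The tuples $b_j$ belong to $R$, so they are unchanged.

Let $Q=\langle\bigcup_sS'_s\rangle$. It is a model of $T$, and $Q\prec_kN'$ by $(I_k)$. By Lemma 6(b) and (3),
$$Q\models\exists z\,\theta(a_s,b_j,z)\iff j\in s .$$
As $n$ is arbitrary, $\Delta_{k+1}$ is not NIP, a contradiction. □

**Lemma 8** *Under the assumptions of Lemma 7, $\Delta_{k+1}$ is stable and $(I_{k+1})$ holds.*

**Proof of the lemma.** Let $C\prec_{k+1}E$, $\theta\in\Delta_k$ and $b\in E$. Take $e,t_1,\dots,t_r$ from Lemma 7. By Lemma 6(a) there are $\Delta_k$-formulas $\delta_l$ with parameters in $C$ such that, for all $x,u$ from $C$, the structure $E$ satisfies
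$$\theta(x,b,t_l(u,e))\leftrightarrow\delta_l(x,u).\tag{4}$$
If $x\in C$ and $\delta_l(x,u)$ has a witness in $E$, then it has one in $C$. So for all $x$ from $C$, the structure $E$ also satisfies
$$\exists z\,\theta(x,b,z)\leftrightarrow\bigvee_l\exists u\,\delta_l(x,u).\tag{5}$$
Taking $C\prec E$, we conclude from (5) and (F3) that $\exists z\,\theta$ is stable. By (F1), so is $\Delta_{k+1}$.

Now let $C,D,E\prec_{k+1}N$, with $C\subseteq D\cap E$ and $D\lhd_C^{k+1}E$. Then $C\prec_{k+1}E$, and $\langle D\cup E\rangle\prec_kN$ by $(I_k)$. Suppose that $\theta(a,b,z)$ has a witness in $N$, where $\theta\in\Delta_k$, $a\in D$ and $b\in E$.

The formulas (4) and (5) belong to $\Delta_{k+1}$ and have parameters in $E$. They hold in $N$ for all tuples from $C$, and therefore for all tuples from $D$. By (5), some $\delta_l(a,u)$ has a witness $d$. It can be taken in $D$, since $D\prec_{k+1}N$. By (4), $t_l(d,e)$ is a witness for $\theta(a,b,z)$ in $\langle D\cup E\rangle$. This proves $(I_{k+1})$. □

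The first assertion of the theorem follows by induction on $k$. With Proposition 2 it shows that conditions 1 and 2 are equivalent. Conditions 2 and 3 are equivalent by Theorem 3. Condition 2 implies condition 4 by Lemmas 7 and 8. Finally, for $C\prec E$ the derivation of (5) used only the stability of $\Delta_k$ and the finite generation of witnesses. Hence condition 4 implies by induction that every $\Delta_k$ is stable. □

The hypotheses must hold for all models of $T$. A class of *finite* structures closed under substructures is not enough. To see this, equip $[n]^2$ with the predicate $P=\{(i,j):i\le j\}$, the functions $f(i,j)=(i,i)$ and $g(i,j)=(j,j)$, and the cyclic successor function of the lexicographic order. These structures have no proper substructures, and their atomic formulas have bounded ladders. They are uniformly interpretable in linear orders, so every formula has bounded VC-dimension on them. Nevertheless $\exists z\,(P(z)\wedge f(z)=x\wedge g(z)=y)$ has a ladder of length $n$.

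## 5 For universal Horn theories the two notions of easiness coincide

The models of a universal Horn theory are closed under direct products. This makes the assumption on atomic formulas unnecessary. The product argument below is familiar from the model theory of Horn classes.

**Theorem 9** *For a universal Horn theory $T$ the following are equivalent.*

1. *$T$ is easy for PAC learning.*
2. *$T$ is easy for equivalence queries.*
3. *No atomic formula has a ladder of length two in a model of $T$, and $T$ has split witnesses.*

*In particular, if all members of a variety or quasivariety are NIP, then they are all stable.*

**Proof.** Suppose that an atomic formula $\alpha$ has a ladder $a_1,a_2,b_1,b_2$ in $M\models T$. Thus $\alpha(a_i;b_j)$ fails only for $(i,j)=(2,1)$.

In $M^n$ let $a^l$ have $a_2$ in coordinate $l$ and $a_1$ elsewhere. For $s\subseteq[n]$ let $b^s$ have $b_2$ in the coordinates from $s$ and $b_1$ elsewhere. Then $M^n\models\alpha(a^l;b^s)$ iff $l\in s$, so $\alpha$ is not NIP.

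Together with Theorem 3, this shows that 1 implies 3. Theorem 5 shows that 3 implies 2, and 2 implies 1 by (F1). The last assertion follows from (F1), since every completion of $T$ is the theory of a member of the class. □

## 6 No fixed number of quantifier alternations decides easiness

**Theorem 10** *For every $k\ge1$ there is a universal theory $T_k$ over which $\Delta_k$ is stable, but which is not easy for PAC learning. Its language consists of one binary function and countably many unary symbols.*

**Proof.** We attach a tree to each pair of points. Different trees will be distinguishable, but not by $\Delta_k$-sentences.

A *tree* here is a rooted tree of finite height with a constant for the root, the parent function (fixing the root), and unary predicates called *labels*. No two children of a node share a label. Each label has a *selector* function, which maps a node to its child with that label, or to itself if there is none. For a fixed bound on the height these requirements are universal. Selectors are definable from the other symbols, so trees are stable, being definable in coloured forests (see [1]).

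Let $\Sigma_k$ be the set of prenex formulas with $k$ quantifier blocks, the first existential. Up to equivalence, $\Delta_k$ consists of their Boolean combinations. Write $A\Rightarrow_kB$ if every $\Sigma_k$-sentence true in $A$ is true in $B$. This relation is characterized by the Fraïssé–Ehrenfeucht games with $k$ rounds, in which the first player chooses tuples of bounded length in $A,B,A,\dots$ and finitely many atomic formulas are to be preserved.

Such games can be played separately in disjoint subtrees. Hence, if subtrees $A_i$ are replaced by trees $B_i$ with $A_i\Rightarrow_kB_i$, every true $\Sigma_k$-formula with parameters outside these subtrees remains true.

**Lemma 11** *Every tree $Y$ in a countable language has an expansion $Y'$, by countably many labels and their selectors, such that all models of the universal theory of $Y'$ are elementarily equivalent to $Y'$.*

**Proof of the lemma.** For each sentence $\psi$ introduce labels $c_{\psi,1},c_{\psi,2},\dots$. Under each node assign them, in this order and as far as possible, to distinct children whose subtrees satisfy $\psi$. Repeat this $\omega$ times, each time for the enlarged language.

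Let $Z\equiv Y'$ and let $Z_0$ be a substructure of $Z$. We show by induction on height that the subtree of $Z_0$ at any node $v$ is elementary in that of $Z$. This holds at the children of $v$ in $Z_0$. Since $Z_0$ is closed under selectors, for each $\psi$ the numbers of children of $v$ whose subtrees satisfy $\psi$, in $Z_0$ and in $Z$, are equal or both infinite. The Fraïssé–Ehrenfeucht game now gives the assertion at $v$.

Thus $Z_0\prec Z$. Every model of the universal theory of $Y'$ is such a $Z_0$. □

**Lemma 12** *For every $k\ge1$ there is an incomplete universal theory $U_k$ of trees with unlabelled roots, in a countable language, with a model $Y_k$ such that $Z\Rightarrow_kY_k$ for all $Z\models U_k$.*

**Proof of the lemma.** Let $U_1$ describe the unlabelled trees of height at most one, and let $Y_1$ be an infinite one.

Given $U_k$ and $Y_k$, let $U_{k+1}$ state the following.

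- The root is unlabelled, and the subtree at each of its children is a model of $U_k$.
- The root has distinct children with new labels $c_1,c_2,\dots$.
- The subtree at $c_n$ satisfies the universal theory of $Y_k'$, written with its own copy of the labels added in Lemma 11.
- The new labels occur nowhere else.

With selectors, these conditions are universal.

For $Z\models U_{k+1}$ form $Z^+$ by attaching under the root infinitely many models of each completion of $U_k$. By Lemma 11, all the trees $Z^+$ are elementarily equivalent. Let $Y_{k+1}$ be one of them.

Form $Z^\circ$ from $Z^+$ by replacing each added subtree with $Y_k$. In any finite sublanguage, infinitely many children of the root of $Z$ already have subtrees equivalent to $Y_k$. So $Z\prec Z^\circ$.

A $\Sigma_k$-formula with parameters in $Z$ that is true in $Z^+$ is true in $Z^\circ$, and hence in $Z$. Negations of such formulas therefore pass from $Z$ to $Z^+$. It follows that $Z\Rightarrow_{k+1}Z^+\equiv Y_{k+1}$.

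Finally, take a sentence $\psi$ that is true in $Y_k$ and does not follow from $U_k$. Consider the statement that the subtrees at all children of the root satisfy $\psi$. It is false in $Y_{k+1}$, and true when $c_1,c_2,\dots$ are the only children. So $U_{k+1}$ is incomplete. □

Both $\Sigma_k$-sentences and their negations are $\Sigma_{k+1}$-sentences. Hence all models of $U_{k+1}$ satisfy the same $\Sigma_k$-sentences.

A model of $T_k$ consists of disjoint sets $A,B$ and, for each $(a,b)\in A\times B$, a separate tree satisfying $U_{k+1}$, with root $r(a,b)$. Unary functions $\pi_1,\pi_2$ map the nodes of this tree to $a$ and $b$. The term $r(\pi_1(x),\pi_2(x))$ takes the place of the root constant. Functions return their first argument where no value has been specified. This is a universal theory.

Let $\psi$ be a sentence not decided by $U_{k+1}$. The trees can be chosen freely, so the formula "the tree at $r(x,y)$ satisfies $\psi$" can define any relation between $A$ and $B$. Thus $T_k$ is not easy for PAC learning.

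To see that $\Delta_k$ is stable, let $(d_i)$ be an infinite indiscernible sequence of tuples in a model of $T_k$. It suffices to show that $(d_1,d_2)$ and $(d_2,d_1)$ satisfy the same $\Sigma_k$-formulas. We may assume that each $d_i$ is closed under $\pi_1$ and $\pi_2$.

By indiscernibility, an element common to $d_1$ and $d_2$ occurs in the same positions in all the $d_i$. So there is a permutation $\gamma$ of $A\cup B$ that exchanges corresponding entries of $d_1$ and $d_2$ and fixes all other points. Compare the tree over $(a,b)$, with the entries of $(d_1,d_2)$ in it named, to the tree over $(\gamma a,\gamma b)$, with the entries of $(d_2,d_1)$ in it named.

- If the first tree contains no entries, neither does the second. The two then satisfy the same $\Sigma_k$-sentences.
- If it contains entries of only one of $d_1,d_2$, the second contains exactly the corresponding entries of the other. The two are elementarily equivalent, because $d_1$ and $d_2$ have the same type.
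- If it contains entries of both, then $\gamma$ fixes $a$ and $b$. The parts of the $d_i$ in this tree form an indiscernible sequence in it. The tree is stable, so the order of the sequence is immaterial, and the two namings are elementarily equivalent.

The second player now wins the games with $k$ rounds, in both directions, by following $\gamma$ on $A\cup B$ and playing separately in each pair of trees. □
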